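\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{mathrsfs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\title[Polyhedra with no small control region]{Convex polyhedra on which the Schr\"odinger equation has no small control region}
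\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Qu and Duan proved that the Schr\"odinger equation on a convex polyhedron in $\R^d$ is observable from every neighborhood of the $(d-2)$-skeleton. We show that the dimension $d-2$ cannot be lowered in general, wherever the control is placed. For each $d\geq3$ we construct a bounded convex polyhedron on which every measurable set that observes the Dirichlet Schr\"odinger equation in some finite time has $(d-2)$-dimensional Hausdorff content at least a fixed positive constant. On this polyhedron the number of balls of radius $\varepsilon$ needed for observability is of order $\varepsilon^{2-d}$, whereas one ball is enough on a cube. The obstruction is a $(d-2)$-parameter family of two-dimensional surfaces, near each of which solutions can stay for arbitrarily long times. Thin periodic billiard tubes accumulate on these surfaces, and we prove that they confine waves for almost every position of certain faces which they do not touch.
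\end{abstract}

\maketitle

\section{Introduction}

Let $P\subset\R^d$ be a bounded open convex polyhedron, and let $u(t)=e^{it\Delta}u_0$ solve
\begin{equation}
i\partial_tu+\Delta u=0\ \text{ in }\R\times P,\qquad u|_{\R\times\partial P}=0,\qquad u(0)=u_0.
\end{equation}
We call a measurable set $\omega\subset P$ a \emph{control region} if there are $T>0$ and $C>0$ such that
\begin{equation}\label{eq:obs}
\norm{u_0}^2_{L^2(P)}\leq C\int_0^T\norm{e^{it\Delta}u_0}^2_{L^2(\omega)}dt\qquad\text{for all }u_0\in L^2(P).
\end{equation}
Both sides are continuous on $L^2(P)$, so requiring \eqref{eq:obs} only for smooth or $H^s$ data gives the same notion. By duality \cite{Lions}, \eqref{eq:obs} is equivalent to exact controllability in time $T$ by $L^2$ controls supported in $\omega$. This paper asks how small a control region can be.

On a smooth domain, an open set satisfying the geometric control condition is a control region, by the work of Lebeau \cite{Lebeau}. Flat geometries often need much less. On a torus, and hence on a rectangular box, every nonempty open set will do; see Jaffard \cite{Jaffard}, Komornik \cite{Komornik} and Anantharaman--Maci\`a \cite{AM}. Burq and Zworski \cite{BZ} showed that a family of bouncing ball trajectories in a rectangle can be controlled from its ends.

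For general polyhedra, the positive results place the control near the singular set $\cS$, the union of the closed $(d-2)$-dimensional faces. Hassell--Hillairet--Marzuola \cite{HHM} for $d=2$, and Ceki\'c--Georgiev--Mukherjee \cite{CGM} in all dimensions, bounded the mass of eigenfunctions near $\cS$ from below. Qu and Duan \cite[Theorem~1.1]{QD} proved that every open neighborhood of $\cS$ in a convex polyhedron is a control region. Thus a set of dimension $d-2$ always has the property that all its neighborhoods are control regions, while on a box a single point has it. These results do not decide whether a set of lower dimension, suitably placed, would always suffice.

We show that it would not. Write
\[
\mathcal H^{d-2}_\infty(\omega)=\inf\Big\{\sum_jr_j^{d-2}:\ \omega\subset\bigcup_jB(p_j,r_j)\Big\}
\]
for the Hausdorff content, where the infimum is over countable covers by open balls.

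\begin{theorem}\label{thm:main}
For every $d\geq3$ there are a bounded convex polyhedron $P\subset\R^d$ and a constant $c>0$ such that every control region $\omega\subset P$ satisfies
\[
\mathcal H^{d-2}_\infty(\omega)\geq c.
\]
\end{theorem}

The constant $c$ does not depend on the time or on the constant in \eqref{eq:obs}. The reason for the bound is that waves in $P$ can concentrate on any member of a large family of surfaces. By a \emph{projection} we mean an isometry of $\R^d$ followed by the map onto the last $d-2$ coordinates. Its fibers are two-dimensional planes.

\begin{theorem}\label{thm:surfaces}
The polyhedron in Theorem~\ref{thm:main} can be chosen together with projections $\zeta_1,\dots,\zeta_N$ and an open cube $Q\subset\R^{d-2}$ so that the sets
\[
\Sigma_z=\overline P\cap\bigcup_{e=1}^N\zeta_e^{-1}(z),\qquad z\in Q,
\]
have the following property. For all $z\in Q$, $T>0$ and $\varepsilon>0$ there is $u_0$ with $\norm{u_0}_{L^2(P)}=1$ and
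\[
\sup_{|t|\leq T}\int_{\dist(p,\Sigma_z)>\varepsilon}|e^{it\Delta}u_0(p)|^2\,dp<\varepsilon.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $P$ and $c$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\arabic*),nosep]
\item Every subset of $\overline P$ of zero $(d-2)$-dimensional Hausdorff measure has an open neighborhood whose intersection with $P$ is not a control region. In particular, some open dense subset of $P$ is not a control region.
\item For $0<\varepsilon<1$, the least number of balls of radius $\varepsilon$ whose union meets $P$ in a control region lies between $c\,\varepsilon^{2-d}$ and $C\varepsilon^{2-d}$.
\item If $\omega$ is measurable and $\mathcal H^{d-2}_\infty(\omega)<c$, then the states which can be steered to zero in some finite time by $L^2$ controls on $\omega$ form a meagre subset of $L^2(P)$.
\end{enumerate}
\end{corollary}

The upper bound in (2) comes from \cite{QD}, and it is the only place where we use that paper. Our polyhedron is specially built, and the position of some of its faces is taken from a set of full measure which we do not identify. We make no claim about individual eigenfunctions.

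The mechanism behind the proof was found by Bogomolny and Schmit \cite{BS}; see \cite{Bog} for a full account and for its relation to the Wiener--Hopf method. They argued that repeated diffraction at the vertices bordering a periodic channel in a polygon acts like a Dirichlet wall. Friedland and Uebersch\"ar \cite{FU} constructed related quasimodes that localize in momentum. To contradict \eqref{eq:obs} for every $T$, one must also rule out a coherent return of the small wave that leaks through the wall. We do this by varying the domain, an idea due to Hassell \cite{Hassell}. The closest rigorous result is that of Li and Zworski \cite{LZ}, who obtained bouncing ball quasimodes with error $o(1)$ for almost every stretched stadium. Like them, we reduce confinement to the smallness of a trace on the wall. They continue the stretching parameter to complex values. Stretching does not preserve our tubes, so we translate a few faces and use an almost orthogonality argument.

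One confining tube only forces $\omega$ to meet that tube, and finitely many tubes can be met by a set of arbitrarily small content. Theorem~\ref{thm:main} requires infinitely many tubes in a single polyhedron, shrinking onto surfaces with $d-2$ free parameters. We arrange this by using the faces as mirrors which split a narrow beam, exchange its two halves and reunite them.

Section~\ref{sec:prelim} defines the tubes we use and collects bounds for spectral clusters. Section~\ref{sec:conf} proves that these tubes confine waves. The polyhedron is constructed in Section~\ref{sec:constr}. The two theorems are proved in Section~\ref{sec:proof}, and the corollary in Section~\ref{sec:control}.

\section{Preliminaries}\label{sec:prelim}

From now on $d\geq3$. \emph{Faces} have codimension one and \emph{edges} have codimension two. We work with a family
\begin{equation}\label{eq:family}
P_\sigma=\{p:\ \nu_j\cdot(p-p_j)<\sigma\text{ for }j\in J,\quad \nu_j\cdot(p-p_j)<0\text{ for }j\notin J\},\qquad0\leq\sigma\leq\sigma_0,
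\end{equation}
where the $\nu_j$ are finitely many distinct unit vectors. We assume that $P_0$ is nonempty and bounded, and that each inequality defines a face $\sF_j(\sigma)$ for every $\sigma$. The faces with $j\in J$ are called \emph{movable}. Let $\cS_\sigma$ be the singular set of $P_\sigma$ and let $H_\sigma=-\Delta$ be the Dirichlet Laplacian. By convexity its domain is $H^2\cap H^1_0$ \cite[Theorem~3.2.1.2]{Grisvard}.

\subsection{Unfolding and Leaking Tubes}

Glue two copies of $\overline{P_\sigma}$ along the boundary to form the double $D$. Then $D_0=D\setminus\cS_\sigma$ is a flat manifold whose geodesics project to billiard trajectories. Near an interior point of an edge, $D$ is the product of a flat two-dimensional cone with $\R^{d-2}$. If $u$ is a function on $P_\sigma$ and $\Phi$ is a local isometry into $D_0$, we write $\Phi^*u$ for the pullback of the odd extension of $u$. For $u$ in the domain of $H_\sigma$, this pullback is locally in $H^2$, and $\Delta\Phi^*u=\Phi^*\Delta u$.

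Let $\Omega\subset\R^{d-1}$ be a bounded open convex polyhedron and let
\[
\Phi:\Omega\times(\R/L\Z)_y\to D_0
\]
be a local isometry, for $\sigma=0$. This is a periodic tube in the sense of \cite{CGM} whose rotation is the identity. We extend $\Phi$ continuously to $\overline\Omega\times\R/L\Z$.

Suppose that $\eta$ is an interior point of a face of $\Omega$, and that $\Phi(\eta,\cdot)$ meets the singular set only for $y=y_0$ modulo $L$, at an interior point of an edge. The parallel trajectories just outside the tube accompany $\Phi(\eta,\cdot)$ for $y_0<y<y_0+L$. At both ends of this interval they pass on the other side of the edge. We call their limits for $y<y_0$ and for $y>y_0+L$ the backward and forward \emph{escape rays} of $\eta$.

\begin{definition}\label{def:leak}
The tube $\Phi$ is \emph{leaking} if the following conditions hold.
\begin{enumerate}[label=(T\arabic*),nosep]
\item Its closure does not meet the movable faces of $P_0$. Distinct points of $\Omega\times\R/L\Z$ never give the same position and velocity in $P_0$.
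\item There is a finite union $Z\subset\partial\Omega$ of compact convex sets of dimension at most $d-3$, containing the singular set of $\Omega$, with the following property. For $\eta\in\partial\Omega\setminus Z$, the trajectory $\Phi(\eta,\cdot)$ meets $\cS_0$ exactly once per period, at an interior point of an edge and at a time $y_0(\eta)$ which is locally affine in $\eta$.
\item For $\eta\in\partial\Omega\setminus Z$, each escape ray reaches a movable face of $P_0$ without meeting $\cS_0$ again. We stop it at the first such face. Its last segment, when prolonged, leaves every $P_\sigma$ through the interior of that face.
\end{enumerate}
\end{definition}

By (T1), a leaking tube is a tube in every $P_\sigma$. Near a point of $\partial\Omega\setminus Z$, take orthonormal coordinates $(x,\eta)\in\R\times\R^{d-2}$ in which $\Omega=\{x>0\}$. Restrict $\eta$ to a small ball $B$ and $x$ to a small interval $(-\varepsilon_0,\varepsilon_0)$. Unfolding along the boundary trajectory and its two escape rays gives local isometries $\Phi_0$ and $\Phi_\pm$ into $D_0$, defined on
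\begin{equation}\label{eq:regions}
R_-=\{y_-<y<y_0(\eta)\},\quad R_0=\{y_0(\eta)<y<y_0(\eta)+L\},\quad R_+=\{y_0(\eta)+L<y<y_+\}.
\end{equation}
Here the hyperplanes $y=y_\pm(x,\eta,\sigma)$ are the unfolded movable faces. The map $\Phi_0$ equals $\Phi$ for $x>0$, and $\Phi_\pm$ continue $\Phi_0$ across the halves $x<0$ of the two ends of $R_0$. The maps are defined for both signs of $x$ all the way up to the edge, because a half-plane can be wrapped around the tip of a cone. Each of them covers $P_\sigma$ a bounded number of times, so the pullbacks are bounded on $L^2$ and send the domain of $H_\sigma$ into $H^2$. By compactness, $B$ and $\varepsilon_0$ can be chosen independently of $\sigma$.

\subsection{Bounds for Spectral Clusters}

For large $k$, let $\cE_\sigma(k)$ be the span of the eigenfunctions of $H_\sigma$ with eigenvalues in $[k^2-\log k,k^2+\log k]$. Put
\[
r_\sigma(p)=\min\{1,k\dist(p,\cS_\sigma)\}.
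\]
Fix $\gamma\in(0,1)$ such that $1+\gamma$ times any dihedral angle of any $P_\sigma$ is less than $\pi$. This is possible because the normals form a fixed finite set.

\begin{lemma}\label{lem:cluster}
Let $u\in\cE_\sigma(k)$ and $\norm u_{L^2}=1$. The following hold with $C$ independent of $u$, $\sigma$ and $k$.
\begin{enumerate}[label=(\arabic*),nosep]
\item $\norm{\partial_\nu u}_{L^2(\partial P_\sigma)}\leq Ck$.
\item There is a function $M_u>0$ on $\R^d$ with $M_u(p')\leq e^{k|p-p'|}M_u(p)$, and with $\norm{M_u}_{L^2(\Pi)}\leq C$ for each hyperplane $\Pi$ containing a face, such that
\begin{equation}\label{eq:pointwise}
|\nabla^lu(p)|\leq k^lM_u(p)\,r_\sigma(p)^{1+\gamma-l},\qquad p\in\overline{P_\sigma}\setminus\cS_\sigma,\quad0\leq l\leq3.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\norm{(\Delta+k^2)u}\leq\log k$ and $\norm{\nabla u}\leq Ck$. Part (1) is then Rellich's identity for the radial vector field centered at a point of $P_0$.

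For (2), we first bound $u$ on slices parallel to $\Pi$. Let $s$ be the distance to $\Pi$, and put $m(s)=-e^{-\kappa s}$ with $0<\kappa\leq k$. Integration by parts gives
\[
\operatorname{Re}\int_{P_\sigma}(\Delta u+k^2u)(2m\partial_s\bar u+m'\bar u)
=\int_{\partial P_\sigma}m\,(\partial_\nu s)|\partial_\nu u|^2-\int_{P_\sigma}\Big(2m'|\partial_su|^2-\frac12m'''|u|^2\Big).
\]
The last integral equals $2\kappa\lVert\partial_s(e^{-\kappa s/2}u)\rVert^2$, so this quantity is at most $Ck^2$. Extend $u$ by zero and integrate from $s=0$. The squared $L^2$ norm of $u$ on the slice at distance $s$ is then at most $Ck^2se^{\kappa s}/\kappa$. The choice $\kappa=\min(k,1/s)$ yields
\begin{equation}\label{eq:slice}
\norm{u}_{L^2(\{\dist(\cdot,\Pi)=s\})}\leq C(1+ks).
\end{equation}

The functions $f_l=(1+k^{-2}H_\sigma)^d(k^{-2}H_\sigma)^lu$, for $l=0,1,2$, are bounded elements of $\cE_\sigma(k)$, so they also satisfy \eqref{eq:slice}. The Dirichlet resolvent is dominated by the free resolvent. Hence
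\[
\sum_{l=0}^2k^{-2l}|\Delta^lu(p)|\leq M_u(p):=Ck^d\int_{P_\sigma}e^{-k|p-q|/2}\sum_{l=0}^2|f_l(q)|\,dq.
\]
This function varies as slowly as required. Young's inequality on each slice gives
\[
\norm{M_u}_{L^2(\Pi)}\leq Ck\int_0^\infty e^{-ks/4}(1+ks)\,ds\leq C.
\]

To prove \eqref{eq:pointwise}, rescale so that $k=1$. Suppose that $p$ is at distance less than $1$ from the singular set, and let $p_*$ be a nearest singular point. It lies on an edge, and the wedge bounded by the two adjacent faces contains the polyhedron. Take polar coordinates $(\rho,\theta)$ transverse to the edge, with $\theta=0$ on the bisector, and coordinates $w$ along the edge, centered at $p_*$. For a large constant $K$, the function
\[
K\rho^{1+\gamma}\cos((1+\gamma)\theta)+|w|^2-d\rho^2
\]
has Laplacian at most $-1$, and it is at least $\rho^2+|w|^2$ in the part of the wedge within distance $1$ of $p_*$. The maximum principle gives \eqref{eq:pointwise} for $l=0$, up to a constant. At larger distances this case is immediate.

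Finally, the exponential map of $D_0$ at $p$ is a local isometry on the ball of radius $r=r_\sigma(p)$. On that ball, the interior estimate for $\Delta^2$ gives
\[
r^l|\nabla^lu(p)|\leq C\big(\sup|u|+r^4\sup|\Delta^2u|\big)\leq CM_u(p)r^{1+\gamma},\qquad l\leq3.
\]
We absorb the constants into $M_u$.
\end{proof}

\section{Confinement in a Leaking Tube}\label{sec:conf}

Fix a leaking tube $\Phi$. Let $\varphi$ be the first Dirichlet eigenfunction of $\Omega$, positive and normalized in $L^2$, and let $\mu$ be its eigenvalue. Limits in $k$ are taken along the sequence $k=2\pi2^j/L$, $j\geq1$. For real $f\in L^2(\Omega)$, define the folded wave $v_k[f]\in L^2(P_\sigma)$ by
\[
\langle u,v_k[f]\rangle=L^{-1/2}\int_{\Omega\times\R/L\Z}(\Phi^*u)\,f\,e^{-iky},\qquad u\in L^2(P_\sigma).
\]
Then $\norm{v_k[f]}\leq C\norm f$. Put $v_k=v_k[\varphi]$ and $E_k=k^2+\mu$.

The reflections cut the tube into finitely many pieces, each mapped isometrically into $P_0$. By (T1), overlapping pieces have different directions. The Riemann--Lebesgue lemma therefore gives, for every measurable $\omega$,
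\begin{equation}\label{eq:mass}
\lim_{k\to\infty}\norm{v_k}^2_{L^2(\omega)}=\frac1L\int_{\Phi^{-1}(\omega)}\varphi^2,
\end{equation}
where $\omega$ is lifted to both halves of the double. In particular $\norm{v_k}\to1$.

\begin{proposition}\label{prop:conf}
For almost every $\sigma\in[0,\sigma_0]$ and every $T>0$,
\[
\lim_{k\to\infty}\ \sup_{|t|\leq T}\norm{e^{-itH_\sigma}v_k-e^{-itE_k}v_k}_{L^2(P_\sigma)}=0.
\]
\end{proposition}

The wave $v_k$ fails to be an eigenfunction only because its normal derivative jumps across the wall of the tube. We shall carry this error along the escape rays to the movable faces, by beams of width $k^{-1/2}$ and amplitude $k^{-1/2}$. The trivial bound for the resulting boundary term is $k^{1/4}$. Moving the faces will reduce it to $o(1)$.

\subsection{A Boundary Layer}

Let $U(y)=e^{iy\partial_X^2/2}$ on $\R_X$. For a Schwartz function $f$, put
\[
If(X)=\int_{-\infty}^X(X-X')f(X')\,dX'.
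\]

\begin{lemma}\label{lem:layer}
There is a Schwartz function $f$ with $\int f=1$ such that the solution $W(\cdot,y)=IU(y)f$ of $(2i\partial_y+\partial_X^2)W=0$ satisfies
\[
W(X,L)=W(X,0)\quad\text{for }X\geq0,\qquad\partial_X^lW(0,0)=0\quad\text{for }0\leq l\leq3.
\]
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the space of Schwartz functions $f$ such that $I(f-U(L)f)=0$ on $[0,\infty)$. We first find an element of $\mathcal V$ with nonzero integral. The nonzero real zeros of $1-e^{-iL\xi^2/2}$ are $\xi_n=\operatorname{sgn}(n)(4\pi|n|/L)^{1/2}$, for $n\in\Z\setminus\{0\}$. Set
\[
\Theta(\xi)=\prod_{n\neq0}\frac{\xi-\xi_n}{\xi-\xi_n+in^{-2}}.
\]
The $n$th factor has modulus at most $1$ when $\operatorname{Im}\xi\geq-n^{-2}/2$. It differs from $1$ by at most $n^{-2}$ when $|\operatorname{Re}\xi-\xi_n|\geq1$. Thus $\Theta$ is holomorphic and bounded on a region $\operatorname{Im}\xi>-c(1+|\operatorname{Re}\xi|)^{-4}$, and $\Theta(0)\neq0$.

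The quotient $\xi^2\Theta(\xi)/(1-e^{-iL\xi^2/2})$ is holomorphic for $|\operatorname{Im}\xi|<c(1+|\operatorname{Re}\xi|)^{-4}$ if $c$ is small. It is polynomially bounded there, by the maximum principle around each $\xi_n$. By Cauchy's estimates, all derivatives of $\Theta$ and of this quotient are polynomially bounded on $\R$.

Take $g_0\in C_c^\infty(-\infty,0)$ with $\int g_0\neq0$, and define Schwartz functions $g$ and $f$ by
\[
\hat g=\Theta\hat g_0,\qquad\hat f=\frac{-\xi^2\hat g}{1-e^{-iL\xi^2/2}}.
\]
By the Paley--Wiener theorem, $g$ vanishes on $[0,\infty)$. Since $f-U(L)f=g''$, we have $f\in\mathcal V$. Also $\hat f(0)\neq0$.

It now suffices to show that the five functionals $\int f$ and $(If)^{(l)}(0)$, $0\leq l\leq3$, are independent on $\mathcal V$. Suppose that $c_*\int f+q(\partial_X)If(0)=0$ on $\mathcal V$, where $q$ is a polynomial. The space $\mathcal V$ is preserved by $f\mapsto f(\cdot+X_0)$ for $X_0\geq0$. So, for $f\in\mathcal V$, the function $q(\partial_X)If$ is constant on $[0,\infty)$. Hence $h=q(\partial_X)f$ vanishes there. So does $U(L)h$, since $U(L)f=f$ on $[0,\infty)$.

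Up to a dilation and a nowhere vanishing factor, $U(L)h$ is the Fourier transform of $e^{iX^2/2L}h$. This transform belongs to a Hardy space, so it cannot vanish on a half-line unless $h=0$. Taking for $f$ the function constructed above, we obtain $q=0$, and then $c_*=0$.
\end{proof}

\subsection{Averaging over the Movable Faces}

By orthogonal projection and extension by zero, we regard a function on the movable faces of $P_\sigma$ as an element of the fixed space $\mathscr H=\bigoplus_{j\in J}L^2(\nu_j^\perp)$. For $u\in\cE_\sigma(k)$, let $\cN u=k^{-1}\partial_\nu u\in\mathscr H$. Put $\beta=\gamma/30$.

\begin{lemma}\label{lem:average}
Let $k$ be large. Suppose that $g_\sigma\in\mathscr H$ satisfy $\norm{g_\sigma}\leq1$ and $\norm{g_\sigma-g_{\sigma'}}\leq k|\sigma-\sigma'|$. Then, for $\sigma$ outside a set of measure at most $k^{-\beta}$,
\begin{equation}\label{eq:average}
|\langle\cN u,g_\sigma\rangle|\leq k^{-1/4-\beta}\norm u\qquad\text{for all }u\in\cE_\sigma(k).
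\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma'=\sigma+h$ with $0<hk\leq1$, and let $u\in\cE_\sigma(k)$ and $u'\in\cE_{\sigma'}(k)$ have norm one. We claim that
\begin{equation}\label{eq:orth}
|\langle\cN u,\cN u'\rangle|\leq\frac{2\log k}{hk^2}+C(hk)^{1+\gamma}.
\end{equation}
We have $P_\sigma\subset P_{\sigma'}$, and $u'$ vanishes on the faces of $P_\sigma$ that do not move. Green's formula on $P_\sigma$ gives
\begin{equation}\label{eq:green}
\Big|\sum_{j\in J}\int_{\sF_j(\sigma)}\partial_\nu u\,\overline{u'}\Big|\leq2\log k.
\end{equation}

Let $p$ be an interior point of $\sF_j(\sigma)$, with $j\in J$. If $\dist(p,\cS_{\sigma'})\geq C_0h$ for a large constant $C_0$, then $p+h\nu_j\in\sF_j(\sigma')$. Indeed, otherwise the segment from $p$ to $p+h\nu_j$ leaves $P_{\sigma'}$ through a face which is not parallel to $\sF_j$. The exit point is within $Ch$ of the intersection of the hyperplanes of these two faces of $P_{\sigma'}$. It is therefore within $Ch$ of the boundary of its own face, which is a contradiction.

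On $\sF_j(\sigma')$ we have $u'=0$ and $\partial_\nu^2u'=\Delta u'=0$. Taylor's formula and \eqref{eq:pointwise} with $l=3$ give
\[
|u'(p)+hk\,\cN u'(p)|\leq CM_{u'}(p)(hk)^3\big(r_{\sigma'}(p)+hk\big)^{\gamma-2}.
\]
If $\dist(p,\cS_{\sigma'})<C_0h$, the same bound holds for each of the two terms on the left, by \eqref{eq:pointwise} with $l=0,1$.

Cut the hyperplane of $\sF_j(\sigma)$ into cubes of side $1/k$. On each cube, $M_u$ and $M_{u'}$ vary by a bounded factor. The proportion of the cube on which $r_{\sigma'}<\rho$ is at most $C\rho$, since $\cS_{\sigma'}$ lies in a bounded number of $(d-2)$-planes. So the mean of $(r_{\sigma'}+hk)^{\gamma-2}$ over the cube is at most $C(hk)^{\gamma-1}$. Using $|\partial_\nu u|\leq kM_u$ and the $L^2$ bounds for $M_u$ and $M_{u'}$, we get
\[
\int_{\sF_j(\sigma)}|\partial_\nu u|\,|u'+hk\,\cN u'|\leq Ck(hk)^{2+\gamma}.
\]
Together with \eqref{eq:green}, this proves \eqref{eq:orth}.

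We finish with the large values argument of Hal\'asz and Montgomery \cite{Montgomery}. Consider an interval of length $k^{-3/2+4\beta}$. Suppose that \eqref{eq:average} fails at $k^{-2}$-separated points $\sigma_1<\dots<\sigma_n$ of this interval, for normalized functions $u_1,\dots,u_n$. We have $\norm{\cN u_i}\leq C$ and $\norm{g_{\sigma_i}-g_{\sigma_1}}\leq k^{-1/2+4\beta}$. After adjusting phases, it follows that $\langle\cN u_i,g_{\sigma_1}\rangle\geq\frac12k^{-1/4-\beta}$. Since $|\sigma_i-\sigma_{i'}|\geq|i-i'|k^{-2}$ and $n\leq k$, the estimate \eqref{eq:orth} yields
\[
\frac14n^2k^{-1/2-2\beta}\leq\Big\lVert\sum_i\cN u_i\Big\rVert^2\leq Cn\log^2k+Cn^2k^{-(1/2-4\beta)(1+\gamma)}.
\]
The last term can be absorbed, because $(1/2-4\beta)(1+\gamma)\geq1/2+7\beta$. Hence $n\leq Ck^{1/2+2\beta}\log^2k$. Taking a maximal separated set, we see that the exceptional parameters in the interval are covered by a set of relative measure at most $Ck^{-2\beta}\log^2k$. Summing over intervals proves the lemma.
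\end{proof}

\subsection{The Trace on the Wall}

\begin{lemma}\label{lem:wall}
Let $\psi\in C_c^\infty(\partial\Omega\setminus Z)$ be real. For almost every $\sigma$, and all sufficiently large $k$ in our sequence,
\[
\Big|\int_{\partial\Omega\times\R/L\Z}(\Phi^*u)\,\psi\,e^{-iky}\Big|\leq C_\psi k^{-\beta}\norm u\qquad\text{for all }u\in\cE_\sigma(k).
\]
\end{lemma}

\begin{proof}
By a partition of unity we may assume that $\psi$ is supported in a ball $B$ as in \eqref{eq:regions}. With $W$ from Lemma~\ref{lem:layer}, define
\[
V_0=\max(X,0)-W,\qquad V_-(\cdot,y)=U(y)\big[\mathbf 1_{X<0}V_0(\cdot,0)\big],\qquad V_+(\cdot,y)=U(y-L)\big[\mathbf 1_{X<0}V_0(\cdot,L)\big].
\]
For $0\leq y\leq L$, the function $V_0$ is bounded, and $\partial_XV_0$, $\partial_yV_0$, $\partial_y^2V_0$ are bounded in $L^2(\R_X)$. The derivatives of $W(\cdot,0)$ and $W(\cdot,L)$ up to order three vanish at $X=0$. So the two functions in brackets belong to $H^4(\R)$, and $V_\pm$ are bounded in $H^4(\R_X)$.

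Take $\chi\in C_c^\infty(-\varepsilon_0,\varepsilon_0)$ equal to $1$ near $0$. On $R_\bullet$, for $\bullet\in\{-,0,+\}$, set
\[
w_\bullet=k^{-1/2}e^{iky}\psi(\eta)\chi(x)\,V_\bullet\big(\sqrt k\,x,\ y-y_0(\eta)\big).
\]
The operator $2i\partial_y+\partial_X^2$ annihilates $V_\pm$ and sends $V_0$ to the Dirac mass at $X=0$. Therefore
\begin{equation}\label{eq:corrector}
(\Delta+k^2)w_0=\psi e^{iky}\delta_{x=0}+O_{L^2}(k^{-1/4}),\qquad(\Delta+k^2)w_\pm=O_{L^2}(k^{-1/4}).
\end{equation}
Here the term $2e^{iky}\psi\chi'\partial_XV_\bullet$ has norm $O(k^{-1/4})$. The other errors are $k^{-1/2}$ times bounded multiples of $V_\bullet$, $\partial_yV_\bullet$ and $\partial_y^2V_\bullet$. We also have $\norm{w_\bullet}_{L^2}=O(k^{-1/2})$.

Apply Green's formula to $\Phi_\bullet^*u$ and $\overline{w_\bullet}$ on the three regions, and add the results. On the ends $y=y_0(\eta)$ and $y=y_0(\eta)+L$, the Cauchy data of $w_\bullet$ are determined locally by the profile of $V_\bullet$, since $\partial_yV_\bullet=\frac i2\partial_X^2V_\bullet$ for $X\neq0$. The boundary terms on these ends cancel as follows.
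\begin{itemize}[nosep]
\item The halves $x>0$ of the two ends of $R_0$ cancel each other, by Lemma~\ref{lem:layer} and $e^{ikL}=1$.
\item The halves $x<0$ cancel against the adjoining halves of the ends of $R_\pm$.
\item On the halves $x>0$ of those ends of $R_\pm$, the Cauchy data of $w_\pm$ vanish.
\end{itemize}
Only the integrals of $\partial_\nu u\,\overline{w_\pm}$ over the movable faces remain.

The suprema of $|V_\pm|$, $|\partial_XV_\pm|$ and $|\partial_yV_\pm|$ over a bounded interval of $y$ belong to $L^2(\R_X)$, by the Sobolev inequality in $y$ and the $H^4$ bound. On the hyperplanes $y=y_\pm$ we thus have
\[
\norm{w_\pm}_{L^2}\leq Ck^{-3/4},\qquad\norm{\nabla w_\pm}_{L^2}\leq Ck^{1/4},
\]
uniformly in $\sigma$. Neither $w_\pm$ nor the unfolding depends on $\sigma$. So the traces of $w_\pm$, carried to the movable faces with the signs of the odd extension and added, have the form $Ck^{-3/4}g_\sigma$, with $g_\sigma$ as in Lemma~\ref{lem:average}. By \eqref{eq:corrector}, the integral in the statement is at most
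\[
C\big(k^{-1/2}\log k+k^{-1/4}\big)\norm u+Ck^{1/4}|\langle\cN u,g_\sigma\rangle|.
\]
Now apply Lemma~\ref{lem:average} and the Borel--Cantelli lemma, noting that $\sum k^{-\beta}<\infty$ along our sequence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conf}]
We first cut $\varphi$ off near $Z$. The function $\varphi$ is Lipschitz because $\Omega$ is convex, and by reflection it is smooth up to the open faces. Let $\rho$ be a regularized distance to $Z$, so that $\rho$ is comparable to $\dist(\cdot,Z)$ and $|\nabla^l\rho|\leq C_l\rho^{1-l}$ \cite[Chapter~VI]{Stein}. Put
\[
\varphi_j=\vartheta(j^{-1}\log\rho)\,\varphi,
\]
where $\vartheta$ is smooth, $\vartheta=0$ on $(-\infty,-2]$ and $\vartheta=1$ on $[-1,\infty)$. Since $|\varphi|\leq C\rho$, the function $(\Delta+\mu)\varphi_j$ is bounded by $C/(j\rho)$. It is supported in $\{e^{-2j}\leq\rho\leq e^{-j}\}$, and the set $\{\rho<r\}$ has volume $O(r^2)$. Hence
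\begin{equation}\label{eq:cutoff}
\norm{\varphi_j-\varphi}\to0,\qquad\norm{(\Delta+\mu)\varphi_j}^2\leq C/j.
\end{equation}

Fix $\sigma$ such that Lemma~\ref{lem:wall} holds for all the functions $\psi=\partial_\nu\varphi_j$, and write $A_k=H_\sigma-E_k$. For $u$ in the domain of $H_\sigma$, Green's formula in the tube reads
\begin{equation}\label{eq:tube}
\langle A_ku,v_k[\varphi_j]\rangle=-\langle u,v_k[(\Delta+\mu)\varphi_j]\rangle+L^{-1/2}\int_{\partial\Omega\times\R/L\Z}(\Phi^*u)\,\partial_\nu\varphi_j\,e^{-iky}.
\end{equation}
Given $0<\varepsilon<R$, take $u=A_k^{-1}\mathbf 1_{[\varepsilon,R]}(|A_k|)v_k$. It has norm at most $C/\varepsilon$, and it lies in $\cE_\sigma(k)$ for large $k$. So \eqref{eq:tube} and Lemma~\ref{lem:wall} give
\[
\limsup_{k\to\infty}\norm{\mathbf 1_{[\varepsilon,R]}(|A_k|)v_k}^2=\limsup_{k\to\infty}\langle A_ku,v_k\rangle\leq C\norm{\varphi-\varphi_j}+C\varepsilon^{-1}\norm{(\Delta+\mu)\varphi_j}.
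\]
By \eqref{eq:cutoff}, the left side is zero.

For real $f\in C_c^\infty(\Omega)$, the analogue of \eqref{eq:tube} has no boundary term and shows that $\norm{A_kv_k[f]}\leq C_f$. Thus
\[
\norm{\mathbf 1_{(R,\infty)}(|A_k|)v_k}\leq C\norm{\varphi-f}+C_f/R.
\]
This can be made arbitrarily small, uniformly in $k$, by choosing first $f$ and then $R$. We conclude that $\mathbf 1_{[\varepsilon,\infty)}(|A_k|)v_k\to0$ for every $\varepsilon>0$. The spectral theorem finishes the proof.
\end{proof}

\section{Construction of the Polyhedron}\label{sec:constr}

This section is devoted to the following statement about billiards.

\begin{proposition}\label{prop:geom}
There exist a family \eqref{eq:family}, projections $\zeta_1,\dots,\zeta_N$, an open cube $Q\subset\R^{d-2}$, a constant $C$ and a countable set $\mathscr T$ of leaking tubes with the following properties.
\begin{enumerate}[label=(\arabic*),nosep]
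\item The cross-section of each tube in $\mathscr T$ has orthonormal coordinates $(\xi,z)\in\R\times\R^{d-2}$ such that the trajectory through $(\xi,z)$ lies in $\bigcup_e\zeta_e^{-1}(z)$.
\item For almost every $z^*\in Q$ there are arbitrarily small $\delta>0$ for which some tube in $\mathscr T$ has a cross-section that contains a ball of radius $\delta/C$, has diameter at most $C\delta$, and lies in $\{|z-z^*|\leq C\delta\}$.
\end{enumerate}
\end{proposition}

We start from a prism over a polygon and move some of its faces slightly.

\subsection{A Network of Trajectories in a Polygon}

Let $m=d-1$, let $n$ be a large even integer, and put
\[
\alpha=\frac{\pi}{m(n+2)},\qquad\alpha'=\frac{n\alpha}{n+2}.
\]
A chord of \emph{angle} $\theta$ is a chord of the unit circle which subtends an arc $2\theta$, oriented counterclockwise. Its \emph{inner} side is the side containing the center.

For $i\in\Z/m\Z$, let $B_i$ be the point of the circle with polar angle $2\pi i/m$. Let $C_i$ and $A_i$ lie at arcs $2\alpha$ and $4\alpha$ beyond $B_i$, and let $C_i^\pm$ lie at arcs $\pm2(\alpha-\alpha')$ from $C_i$. We call the broken line $B_iC_iA_i$ the $i$th \emph{trunk}. We join $A_i$ to $B_{i+1}$ by two \emph{branches}: the branch $+$ consists of $n$ chords of angle $\alpha$, and the branch $-$ of $n+2$ chords of angle $\alpha'$. Since $\gcd(n,n+2)=2$, the only vertices that they share are their endpoints and their midpoint. Let $\ell$ be the length of a trunk, and let $L_\pm$ be $\ell$ plus the length of a branch $\pm$.

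Our polygon is bounded by the tangent lines at all vertices of these paths and at the points $C_i^\pm$, and by $2m$ \emph{extra} lines. The extra line through $A_i$ reflects the trunk into the branch $-$. The extra line through $B_i$ reflects the branch $-$ into the trunk. Each makes an angle $(\alpha-\alpha')/2$ with the circle. It cuts off an arc of length $\alpha-\alpha'$ on the side of the trunk, and this arc contains no other marked point. So the polygon is convex, the $A_i$ and $B_i$ are among its vertices, and every other marked point is interior to its own side.

Just behind $A_i$ the boundary follows the extra line, and just ahead of $A_i$ it follows the tangent. The angle $(\alpha-\alpha')/2$ is smaller than the angles of all the chords involved. A ray close to one of these chords is therefore reflected exactly once near $A_i$, unless it hits $A_i$. The law of reflection gives the following description.
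\begin{itemize}[nosep]
\item A ray of the trunk passing on the inner side of $A_i$ hits the tangent and enters the branch $+$. One passing on the outer side hits the extra line and enters the branch $-$.
\item A ray of the branch $+$ which, followed backward, hits the extra line continues near a chord of angle $2\alpha-\alpha'$ to the side at $C_i^-$. A ray of the branch $-$ which, followed backward, hits the tangent continues near a chord of angle $\alpha'$ to the side at $C_i^+$.
\end{itemize}
At $B_i$ the picture is the mirror image, with time reversed. Thus the branch $+$ feeds the inner side of $B_iC_i$ and the branch $-$ feeds the outer side. A ray which arrives on the wrong side of $B_i$ is sent to the side at $C_i^+$ or $C_i^-$.

Take the product of the polygon with $(-1,1)^{d-2}$, and let $z$ be the coordinate on the second factor. The faces at the points $C_i^\pm$ will be the movable faces. Fix $\sigma_0>0$ so small that all faces persist, and that the chords ending at $C_i^\pm$, when prolonged, still cross the displaced sides in their interiors.

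Unfolding at $C_i$ gives orthonormal coordinates $(x,y,z)$ along the $i$th trunk. We choose them so that the trunk is $x=0$, $0\leq y\leq\ell$, and $x>0$ on the inner side of $C_iA_i$. Then $x<0$ on the inner side of $B_iC_i$. Unfolding along a branch expresses the coordinates of trunk $i+1$ in terms of those of trunk $i$. The number of reflections between the chords $C_iA_i$ and $C_{i+1}A_{i+1}$ is $n+2$ or $n+4$, which is even. So these transition maps are
\[
(x,y,z)\mapsto(x,y-L_\pm,z).
\]

\subsection{Tilting the Faces}

\begin{lemma}\label{lem:flex}
There is $N_0=N_0(d)$ with the following property. Let $\mathscr R_1,\dots,\mathscr R_{N_0}$ be the reflections in the products of $N_0$ distinct tangent lines of the circle with $\R^{d-2}$. If each $\mathscr R_l'$ ranges over any neighborhood of $\mathscr R_l$ in the set of hyperplane reflections, then the products $\mathscr R'_{N_0}\cdots\mathscr R'_1$ fill a neighborhood of $\mathscr R_{N_0}\cdots\mathscr R_1$ in the isometry group of $\R^d$.
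\end{lemma}

\begin{proof}
Let $G_j$ be the group of rigid motions of the three-dimensional space spanned by the plane of the circle and the $z_j$-axis, acting trivially on the other coordinates. Let $\mathcal A$ be the four-dimensional space of affine functions on that space. The map $f\wedge g\mapsto f\nabla g-g\nabla f$ identifies $\Lambda^2\mathcal A$ with the Lie algebra of $G_j$.

Consider three consecutive mirrors $\{f_l=0\}$, and move them by elements of $G_j$. The differential of $(\mathscr R_3\mathscr R_2\mathscr R_1)^{-1}\mathscr R_3'\mathscr R_2'\mathscr R_1'$ has image
\[
f_1\wedge\mathcal A+(f_2\circ\mathscr R_1)\wedge\mathcal A+(f_3\circ\mathscr R_2\mathscr R_1)\wedge\mathcal A=\operatorname{span}(f_1,f_2,f_3)\wedge\mathcal A.
\]
Three distinct tangents of a circle are neither concurrent nor all parallel. So the $f_l$ are independent, and the image is all of $\Lambda^2\mathcal A$. Each triple can therefore produce any small element of any chosen $G_j$. The unperturbed reflections normalize every $G_j$, so successive triples produce products of such elements.

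It remains to use the standard argument for Chow's theorem. The Lie algebra of the Euclidean group has a basis consisting of elements of the Lie algebras of the $G_j$ and of brackets $[Y,Y']$ of two such elements. For an element $Y$ of the first kind take the curve $e^{tY}$. For a bracket take the commutator of $e^{\sqrt{|t|}Y}$ and $e^{\sqrt{|t|}Y'}$, in an order determined by the sign of $t$. These curves are $C^1$ and tangent to the basis. By the inverse function theorem their products fill a neighborhood of the identity, and the number of factors depends only on $d$.
\end{proof}

We fix $n$ with $n/2-1\geq N_0$, so that each branch has $N_0$ consecutive mirrors which no other path uses. Define linear forms on $\R^{d-2}$, indexed by $\Z/m\Z$, by
\[
a_0(z)=0,\qquad a_i(z)=z_i\quad(1\leq i\leq d-2),\qquad b_{i+1}(z)=a_{i-1}(z)+z_1/2.
\]
These $2m$ forms are pairwise distinct.

Let $\tau>0$ be small. Move the pair of faces at $A_i$ by a small rigid motion, and likewise the pair at $B_i$, so that in the coordinates of trunk $i$ their edges become
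\[
\mathbf A_i=\{y=\ell,\ x=\tau a_i(z)\},\qquad\mathbf B_i=\{y=0,\ x=\tau b_i(z)\}.
\]
Then use Lemma~\ref{lem:flex} on each branch to make the transition maps exactly
\begin{equation}\label{eq:transition}
(x,y,z)\mapsto(x\mp\tau,\ y-L_\pm,\ z).
\end{equation}
All these displacements tend to zero with $\tau$. The intersection of the displaced half-spaces is our polyhedron $P_0$. Translating the faces at the points $C_i^\pm$ outward gives the family $P_\sigma$. Along each chord $e$ of a trunk or branch, the unfolded coordinate $z$ is a projection of $\R^d$. We denote it by $\zeta_e$.

Fix $z$ and a slope $s$. We say that a trajectory is in the \emph{state} $(i,x)$ when it runs through trunk $i$ along the line
\[
y\mapsto(\tau(x+sy),\,y,\,z).
\]
We consider only $|x|\leq3$, $|s|\leq1$ and $\max_j|z_j|\leq1/2$. As $\tau\to0$, these trajectories stay uniformly close to the planar paths while they cross a trunk and an adjacent branch. We fix $\tau$ so small that they meet the faces in the way described above. By \eqref{eq:transition}, $z$ and $s$ are conserved. Put
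\[
c_i(z)=a_i(z)-s\ell,\qquad\lambda_\pm=1\mp sL_\pm.
\]
The motion is then governed by the following rule:
\begin{equation}\label{eq:rule}
\begin{gathered}
\text{if }\pm(x-c_i(z))>0,\text{ the trajectory takes the branch }\pm,\text{ and we put }x'=x\mp\lambda_\pm;\\
\text{if moreover }\pm(x'-b_{i+1}(z))<0,\text{ its next state is }(i+1,x').
\end{gathered}
\end{equation}
Equality in the first or second line means that the trajectory hits $\mathbf A_i$ or $\mathbf B_{i+1}$, respectively. If the second inequality is reversed, it goes to a movable face. Backward in time, the second inequality selects the branch, and a reversal of the first means that the trajectory came from a movable face.

\subsection{The Periodic Tubes}

\begin{proof}[Proof of Proposition~\ref{prop:geom}]
Put
\[
s(z)=\frac{z_1}{2(L_++L_--\ell)}.
\]
Let $Q$ be a cube centered at $0$, so small that $|s|$, $|z_j|$, $|c_i|$, $|b_i|$ and $|\lambda_\pm-1|$ are less than $1/10$ for $z\in2Q$ and $s\in s(2Q)$. For such parameters, the rule \eqref{eq:rule} preserves the bound $|x|\leq2$ in both directions of time.

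\smallskip
\noindent\emph{Step 1: a periodic trajectory.}
Evaluated at $s=s(z)$, the ratio $\lambda_-/\lambda_+$ is a function of $z_1$ with positive derivative. So it is irrational at almost every $z^*\in Q$. For such $z^*$, take coprime positive integers $p,q$, with $q$ arbitrarily large, such that $p/q$ is within $q^{-2}$ of this ratio. Changing the first coordinate of $z^*$ by $O(q^{-2})$ gives a point $z^0$ such that, for $s=s(z^0)$,
\[
\lambda_-=p\delta,\qquad\lambda_+=q\delta,
\]
where $\delta$ is comparable to $1/q$. We keep this slope $s$ fixed.

In this step, $b_i$ and $c_i$ are evaluated at $z^0$. The definition of $s(z)$ gives
\[
b_{i+1}=c_{i-1}+s(L_++L_-)=c_{i-1}+\lambda_--\lambda_+.
\]
Let $I_i=(c_{i-1}-\lambda_+,c_{i-1}+\lambda_-)$. The point $c_i$ lies in $I_i$, at distance more than $1/2$ from its ends. The rule \eqref{eq:rule} acts by
\[
(c_{i-1}-\lambda_+,c_i)\to(b_{i+1},c_i+\lambda_-),\qquad(c_i,c_{i-1}+\lambda_-)\to(c_i-\lambda_+,b_{i+1}).
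\]
So it maps $I_i\setminus\{c_i\}$ onto $I_{i+1}\setminus\{b_{i+1}\}$, and no ray is lost. Modulo the length $(p+q)\delta$ of these intervals, the map is the rotation by $p\delta$.

Choose $x^0\in I_0$ at distance at least $\delta/(2m)$ from $\bigcup_i(c_i+\delta\Z)$. This union also contains all the $b_i$. The trajectory starting in the state $(0,x^0)$ therefore misses the edges and is periodic. In each trunk it visits all the points of $I_i$ in one coset of $\delta'\Z$, where
\[
\delta'=\gcd(mp,p+q)\,\delta\leq m\delta.
\]

\smallskip
\noindent\emph{Step 2: its tube.}
Let $(i,x_l)$ run over the states of a minimal period. Let $\Omega'$ be the set of $(\xi',z)\in\R\times\R^{d-2}$ for which the shifted states $(i,x_l+\xi')$ satisfy, at $z$, the same strict inequalities \eqref{eq:rule}. It is an open convex polyhedron. By the choice of $x^0$, it contains a ball of radius $\delta/C$ about $(0,z^0)$.

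In trunk $i$ there are visited points on both sides of $c_i(z^0)$, at distance $\delta'$ from each other. They confine $\xi'-a_i(z-z^0)$ to an open interval of length $\delta'$ which contains $0$. Taking first $i=0$ and then $i=1,\dots,d-2$, we find that
\begin{equation}\label{eq:thin}
|\xi'|<\delta',\qquad|z_i-z_i^0|<2\delta'\qquad\text{on }\Omega'.
\end{equation}
For large $q$, the closure of $\Omega'$ thus lies in the range of parameters considered above.

The points of $\Omega'$ give parallel trajectories with the same sequence of reflections. The number of reflections in a period is even. The composition of the maps \eqref{eq:transition} over a period is a translation which preserves one of these lines, so it is parallel to them. Hence the trajectories form a tube $\Omega\times\R/L\Z\to D_0$, where $\Omega$ is obtained from $\Omega'$ by setting $\xi=\tau\xi'/\sqrt{1+\tau^2s^2}$. Such a tube is determined by $p/q$ and a periodic sequence of signs, so only countably many arise. They form the set $\mathscr T$. Property (1) holds because $z$ is conserved. Property (2) follows from the ball in $\Omega'$, from \eqref{eq:thin} and from $|z^0-z^*|=O(\delta^2)$.

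\smallskip
\noindent\emph{Step 3: conditions (T1) and (T2).}
The tube stays away from the movable faces. Suppose that two of its points give the same position and velocity. Follow them until one is in the middle of the first chord of trunk $0$. Distinct chords of a circle have no common point and direction, and $\tau$ is small, so the other point is on that chord too. Their values of $z$ and of $x_l+\xi'$ then agree. The $x_l$ in trunk $0$ differ by multiples of $\delta'$, while $\xi'$ ranges over an open interval of length at most $\delta'$. So the two points coincide. This proves (T1).

Consider the locally finite family of hyperplanes in $\R^{d-1}$ given by
\[
x^0+\xi'\in c_i(z)+\delta\Z\qquad\text{or}\qquad x^0+\xi'\in b_i(z)+\delta\Z.
\]
It includes the hyperplanes of all faces of $\Omega'$. Members which belong to different edges $\mathbf A_i,\mathbf B_i$ are not parallel, since the forms $a_i,b_i$ are distinct. Let $Z$ consist of the boundary points which lie on two members of the family. It is a finite union of compact convex sets of dimension at most $d-3$, and it contains the singular set of the cross-section.

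Fix a boundary point $(\xi',z)$ outside $Z$. Trajectories with this $z$ and with $x\in x^0+\xi'+\delta\Z$ can meet only one of the edges, and only in one state of the adjoining trunk. The states in a minimal period are distinct. So the boundary trajectory meets that edge exactly once per period. The time at which it does so is locally affine, because the unfolded edge is an affine subspace. This proves (T2).

\smallskip
\noindent\emph{Step 4: condition (T3).}
Suppose that the edge is $\mathbf A_i$. The case of $\mathbf B_i$ is the same with time reversed. The boundary trajectory hits $\mathbf A_i$ in the state $(i,c_i(z))$ and continues along one branch, say $+$. The trajectories just outside the tube which run along this branch violate the first inequality of \eqref{eq:rule}. So the backward escape ray goes directly to a movable face.

The forward escape ray takes the branch $-$ and then obeys \eqref{eq:rule}. Its states have $|x|\leq2$ and $x\in x^0+\xi'+\delta\Z$, so they lie in a finite set. It could meet the singular set again only by arriving in the state $(i,c_i(z))$. But the past of that state is the boundary trajectory, which left its previous singular point along the branch $+$. The escape ray left along the branch $-$, so this is impossible.

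Nor can the escape ray repeat a state. If it did, following it backward from both visits would show that it had returned to its starting point on $\mathbf A_i$. It therefore reaches a movable face after finitely many steps. The last requirement of (T3) follows from our choices of $\sigma_0$ and $\tau$.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:surfaces}}\label{sec:proof}

Take the family of Proposition~\ref{prop:geom}. Since $\mathscr T$ is countable, for almost every $\sigma$ the conclusion of Proposition~\ref{prop:conf} holds for all tubes in $\mathscr T$ at once. Fix such a $\sigma$ and let $P=P_\sigma$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that \eqref{eq:obs} holds with time $T$ and constant $C_\omega$. Apply it to $v_k$ and let $k\to\infty$. By Proposition~\ref{prop:conf} and \eqref{eq:mass}, every tube in $\mathscr T$ satisfies
\begin{equation}\label{eq:necessary}
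\frac1L\int_{\Phi^{-1}(\omega)}\varphi^2\geq\frac1{C_\omega T}.
\end{equation}
Cover $\omega$ by balls $B(p_j,r_j)$, and consider the open set
\[
O=\bigcup_{e=1}^N\bigcup_j\zeta_e\big(B(p_j,r_j)\big)\subset\R^{d-2},\qquad|O|\leq2^{d-2}N\sum_jr_j^{d-2}.
\]
We claim that $O$ contains almost every point of $Q$. The theorem then follows with $c=2^{2-d}N^{-1}|Q|$.

If the claim fails, then $Q\setminus O$ has a Lebesgue density point $z^*$ for which Proposition~\ref{prop:geom}(2) holds. Consider the corresponding tubes as $\delta\to0$. Their cross-sections contain balls of radius $\delta/C$, so $\mu\leq C\delta^{-2}$. Domination by the free heat kernel at time $1/\mu$ gives
\[
\norm\varphi_{L^\infty}^2\leq C\mu^{(d-1)/2}\leq C\delta^{1-d}.
\]
By Proposition~\ref{prop:geom}(1), the trajectory through $(\xi,z)\in\Omega$ can meet $\omega$ only if $z\in O$. Therefore
\[
\frac1L\int_{\Phi^{-1}(\omega)}\varphi^2\leq\int_{\Omega\cap\{z\in O\}}\varphi^2\leq C\,\frac{|O\cap B(z^*,C\delta)|}{\delta^{d-2}}\longrightarrow0.
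\]
This contradicts \eqref{eq:necessary}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:surfaces}]
Fix $z\in Q$ and $\varepsilon>0$. By compactness, if $\varepsilon'>0$ is small, then every $p\in\overline P$ with $\min_e|\zeta_e(p)-z|<\varepsilon'$ lies within $\varepsilon$ of $\Sigma_z$. Apply Proposition~\ref{prop:geom} with $z^*$ close to $z$ and $\delta$ small. It gives a tube in $\mathscr T$ which lies within $\varepsilon$ of $\Sigma_z$. The waves $v_k$ are supported in this tube. By Proposition~\ref{prop:conf}, we may take $u_0=v_k/\norm{v_k}$ with $k$ large.
\end{proof}

\section{Consequences for Observability and Controllability}\label{sec:control}

\begin{proof}[Proof of Corollary~\ref{cor}]
A set of zero $(d-2)$-dimensional Hausdorff measure can be covered by open balls with $\sum r_j^{d-2}<c$. By Theorem~\ref{thm:main}, their union does not meet $P$ in a control region. This proves (1); for the last assertion, start from a countable dense set.

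The lower bound in (2) is immediate from Theorem~\ref{thm:main}. For the upper bound, cover $\cS$ by $C\varepsilon^{2-d}$ open balls of radius $\varepsilon$. Their union is a neighborhood of $\cS$, so it meets $P$ in a control region by \cite[Theorem~1.1]{QD}.

For (3), consider the equation $i\partial_tu+\Delta u=\mathbf 1_\omega f$. By Duhamel's formula, the data which can be steered to zero in time $T$ form the range of the bounded operator
\[
L^2((0,T)\times\omega)\ni f\longmapsto i\int_0^Te^{-it\Delta}\mathbf 1_\omega f(t)\,dt\in L^2(P).
\]
If this operator were onto, its adjoint would be bounded below. That is the inequality \eqref{eq:obs}, which fails by Theorem~\ref{thm:main}. So the range is meagre, by the open mapping theorem. The ranges increase with $T$, and their union over integer values of $T$ is still meagre.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Hassell} A. Hassell, Ergodic billiards that are not quantum unique ergodic, with an appendix by the author and L. Hillairet, Ann. of Math. (2) {\bf 171} (2010), 605--618.
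\end{thebibliography}

\end{document}
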